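\documentclass[12pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fct}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{subsection}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\title{Hyperbolicity directions are hard to find}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for Hyperbolic Programming (HP) receive a homogeneous polynomial
together with a direction in which it is hyperbolic. We study the cost of
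recovering such a direction from the polynomial alone.

Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm finds
a hyperbolicity direction of a polynomial given by an arithmetic formula. This
holds even if the polynomial is promised to be strictly hyperbolic, with a cone
that is unique up to sign and contains a ball of inverse-polynomial radius
around a $0/1$ vector. If the polynomial is available only through exact values
and derivatives, we prove unconditionally that $2^{n^{\Omega(1)}}$ queries are
needed. In both results the degree grows polynomially with the number $n$ of
variables.
\end{abstract}

\section{Introduction}

A hyperbolic program has the form
\[
\inf_x\{\langle c,x\rangle:\ Ax=b,\ x\in\operatorname{cl}\Cone(d)\},
\]
where $\Cone(d)$ is the hyperbolicity cone of a homogeneous polynomial $p$ in a
direction $d$. G\aa rding~\cite{Garding} proved that the cone is convex, and
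G\"uler~\cite{Guler} showed that $-\ln|p|$ is a self-concordant barrier for it.
Interior-point, affine-scaling and first-order methods are now available,
including an implementation for polynomials given by straight-line
programs~\cite{KT,Ren06,Ren19,RSo}. These methods take $d$ as part of the data.

It is natural to expect this part of the data to be redundant. If $p$ is smooth,
it determines its cone up to sign, by the work of Helton and
Vinnikov~\cite{HV}; Kummer~\cite{Kummer} proved the same for every irreducible
$p$. Finding $d$ is then a convex feasibility problem with a known barrier. For
a given linear matrix inequality, the ellipsoid method solves the corresponding
problem under the usual bounds on the inner and outer radii.

In his study of Shrink-Wrapping trajectories, Zinchenko~\cite[Section 2.1]{Zin}
asked for a characterization of the hyperbolicity directions of a given
polynomial, including whether there are any. J\"orgens and Theobald~\cite{JT}
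identified the set of directions with the complement of the imaginary projection
of $p$ and bounded its number of components. Dey and Plaumann~\cite{DP} raised
the algorithmic version of the question, noting that they knew no approach
beyond general tools such as quantifier elimination. The hardness results known
to us concern a \emph{prescribed} direction: Saunderson~\cite{Sau} proved that
testing hyperbolicity in that direction is coNP-hard already for cubics; see
also~\cite{BDJ}. They leave open the case relevant to optimization, in which $p$
is known to be hyperbolic.

We show that the direction cannot be dispensed with. From a Boolean formula with
exactly one satisfying assignment we compute, in polynomial time, an arithmetic
formula for a strictly hyperbolic polynomial, every hyperbolicity direction of
which reveals the assignment. Hence finding a direction is intractable unless
$\mathrm{NP}=\mathrm{RP}$. An unsatisfiable formula yields a polynomial with no
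hyperbolicity direction. So, for polynomials given by formulas, the absence of
directions has no short certificates unless the polynomial hierarchy collapses.
The same construction gives an unconditional bound of $2^{n^{\Omega(1)}}$ oracle
queries. Our polynomials have degree $n^{O(1)}$; we make no claim about fixed
degree.

The geometric starting point is the real proof of G\aa rding's theorem
in~\cite{Zin}, which produces real roots by intersecting a line with the graphs
of continuous eigenvalue functions. We arrange for $m-2$ of the $m$ roots to come
from such graphs, which surround a known point. The last two come from a small
oval at a hidden location.

Section~\ref{SecBasics} collects the facts about roots that we need.
Section~\ref{SecWrap} builds a hyperbolic polynomial around a hidden $0/1$ point
from a test that recognizes the point. Section~\ref{SecNP} constructs such tests
for satisfiability and proves the main result, Theorem~\ref{ThmMain}.
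Section~\ref{SecOracle} proves the oracle bound.

\section{Basics}\label{SecBasics}

\subsection{Hyperbolicity directions}

A \emph{form} is a real homogeneous polynomial. We write points of $\R^{n+1}$ as
$(t,x)$ with $x\in\R^n$, and always assume $n\geq2$.

\begin{defn}
A vector $d$ is a \emph{hyperbolicity direction} of a form $p$ if $p(d)\neq0$ and
$\tau\mapsto p(z+\tau d)$ has only real roots for every real $z$. If these roots
are simple whenever $z\notin\R d$, then $p$ is \emph{strictly hyperbolic} with
respect to $d$. The set of all hyperbolicity directions is denoted by $\Hyp(p)$.
\end{defn}

\begin{fct}[\cite{Garding}]\label{FactG}
If $d\in\Hyp(p)$, then the connected component $\Cone(d)$ of $\{p\neq0\}$
containing $d$ is a convex cone contained in $\Hyp(p)$.
\end{fct}

\begin{defn}
A form $p$ \emph{wraps} $e\in\{0,1\}^n$ \emph{with radius} $\beta>0$ if it is
strictly hyperbolic with respect to $(1,e)$ and
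\[
\Hyp(p)=\{(t,tx):\ t\neq0,\ x\in X\},\qquad
e+(-\beta,\beta)^n\subseteq X\subseteq e+\left(-\tfrac14,\tfrac14\right)^n,
\]
for a convex set $X$.
\end{defn}

Example:
\begin{itemize}
\item the quartic $(|x|^2-4nt^2)(|x-te|^2-t^2/100)$, with $|\cdot|$ the Euclidean
norm, wraps $e$. Its first factor contributes two real roots on the lines
through any candidate point $(1,e')$, $e'\in\{0,1\}^n$. Its second factor selects
$e$. Here, of course, $e$ can be found by factoring.
\end{itemize}

\subsection{Sheets and crossings}

\begin{lem}\label{LemSheets}
Let $p$ be a form of degree $m$ with $p(d)\neq0$. Suppose that for every
$z\notin\R d$ the polynomial $\tau\mapsto p(z+\tau d)$ has exactly $l\geq1$ real
roots, all simple. Then $\Hyp(p)=\Cone(d)\cup-\Cone(d)$ if $l=m$, and
$\Hyp(p)=\emptyset$ if $l<m$.
\end{lem}
\begin{proof}
Choose coordinates with $d=(1,0)$. The real roots $\mu_1(x)<\dots<\mu_l(x)$ of
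$p(\cdot,x)$ are continuous on $\R^n\setminus\{0\}$. The components of
$\{p\neq0\}$ are the two containing $\pm d$ and the sets
$\{x\neq0,\ \mu_i(x)<t<\mu_{i+1}(x)\}$. The latter project onto
$\R^n\setminus\{0\}$, so they are not convex. By Fact~\ref{FactG}, any
hyperbolicity direction lies in the component of $d$ or $-d$, and if there is
one, then $d\in\Hyp(p)$.
\end{proof}

The next lemma adapts the crossing argument of~\cite[Section 2.1]{Zin} to a base
point $(1,0)$ that is not itself a hyperbolicity direction.

\begin{lem}\label{LemCross}
Let $p$ be a form of degree $m\geq3$. Let $\mu_1(x)<\dots<\mu_{m-2}(x)$ be real
roots of $p(\cdot,x)$ that are continuous and positively homogeneous on
$\R^n\setminus\{0\}$, with $\mu_i(-x)=-\mu_{m-1-i}(x)$. Let $\Ball\not\ni0$ be a
closed ball, in some norm, with center $e$. Suppose that
\[
\mu_{m-2}<1\text{ on }\Ball,\qquad p(1,e)<0,\qquad
p(1,\cdot)>0\text{ on }\partial\Ball .
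\]
Then $p$ is strictly hyperbolic with respect to $(1,e)$, and
$\Cone(1,e)\subseteq\{t>0,\ x/t\in\Ball\}$.
\end{lem}
\begin{proof}
We must find $m$ distinct real roots of $\tau\mapsto p(\tau,z+\tau e)$ for each
$z\neq0$. Put $\mu_i(0)=0$. Since $\mu_i(e)<1$ and $\mu_i(-e)>-1$, the continuous
function $\tau-\mu_i(z+\tau e)$ tends to $\pm\infty$ as $\tau\to\pm\infty$. Let
$\tau_i$ be a zero of it. If $z+\tau_ie=0$, then $\tau_i=0$ and $z=0$, which is
excluded. Hence the $m-2$ roots $\tau_i$ are distinct.

Next, $p(\tau,z+\tau e)=\tau^mp(1,e+z/\tau)$ has a positive and a negative root
with $e+z/\tau\in\Ball$. They differ from all $\tau_i$, because the union of the
graphs of the $\mu_i$ is invariant under nonzero scaling and avoids
$\{1\}\times\Ball$.

Finally, the slice $t=1$ of $\Cone(1,e)$ is convex and avoids $\partial\Ball$, so
it lies in $\Ball$. If the cone had a point with $t\leq0$, it would contain some
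$(0,z)\neq0$, and the slice would be unbounded.
\end{proof}

\subsection{Making nearly real roots real}

De Bruijn~\cite{deB} showed that the backward heat flow moves roots lying in a
horizontal strip onto the real axis. We need a version that tolerates two
distant roots.

\begin{lem}\label{LemHeat}
Let $f$ be a real univariate polynomial of degree $m\geq3$, let $I$ be a compact
real interval, and let $\rho\geq40\Delta\sqrt m>0$. Suppose that $m-2$ roots of
$f$ are within $\Delta$ of $I$, and that the other two are farther than $\rho$
from $I$. Put $f_\gamma=\exp(-\gamma\partial^2)f$. Then
\begin{itemize}
\item[\textup{(A)}] for $0\leq\gamma\leq2\Delta^2$, every root of $f_\gamma$ is
within $\rho/10$ of a root of $f$;
\item[\textup{(B)}] $f_{2\Delta^2}$ has exactly $m-2$ roots within $\rho/2$ of
$I$, and they are real and simple.
\end{itemize}
\end{lem}
\begin{proof}
Walsh's composition theorem~\cite[Section 18]{Marden} states that, if $L$ is a
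differential operator with constant coefficients and $L(t^m)$ has degree $m$ and
all its roots in $|t|\leq R$, then every root of $Lf$ is within $R$ of a root of
$f$. The Hermite polynomial $\exp(-\gamma\partial^2)t^m$ has roots of modulus at
most $2\sqrt{2\gamma m}\leq\rho/10$. This proves A.

By continuity, $f_\gamma$ has a cluster of $m-2$ roots within $\rho/8$ of $I$,
and two roots farther than $9\rho/10$ from $I$. Let $Y(\gamma)\geq0$ be the
largest imaginary part in the cluster. The discriminant of $f_\gamma$ is a
nonzero polynomial in $\gamma$, since after rescaling $f_\gamma$ tends to a
Hermite polynomial as $\gamma\to\infty$. So, apart from finitely many $\gamma$,
the roots are simple and obey
\[
\dot z_i=\frac{f_\gamma''(z_i)}{f_\gamma'(z_i)}=\sum_{j\neq i}\frac2{z_i-z_j}.
\]
Take a cluster root $z_i$ with imaginary part $Y>0$, and consider the imaginary
part of this sum. The root $\bar z_i$ contributes $-1/Y$, the rest of the cluster
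contributes at most $0$, and the two distant roots contribute at most $8/\rho$.
Thus $(Y^2)'\leq-1$ almost everywhere on the set where $0<Y\leq\rho/16$. As
$Y(0)\leq\Delta$, we get $Y=0$ on $[\Delta^2,2\Delta^2]$.

Suppose a cluster root $z_0$ of $f_{2\Delta^2}$ has multiplicity $j\geq2$. As
$\varepsilon\to0$, the polynomial
$\varepsilon^{-j}f_{2\Delta^2-\varepsilon^2}(z_0+\varepsilon z)$ tends to a
nonzero multiple of $\exp(\partial^2)z^j$, which has non-real roots. This
contradicts $Y=0$.
\end{proof}

\section{Wrapping a hidden point}\label{SecWrap}

\subsection{Main ingredients}

Fix an integer $r\geq1$. Let $\theta>0$ be a sufficiently small absolute constant
such that $\theta$ and $\sqrt{1-\theta^2}$ are rational, and put
\[
k=\lceil r/\theta^3\rceil,\qquad B=2k^6/\theta^2 .
\]
Let $\xi$ be a complex multiple of a real vector, of any dimension. For a
coordinate $b$, set $u=\xi_b$ and $s=\sum_i\xi_i^2$, and define
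\begin{equation}\label{EqPhi}
\varphi_b(\xi)=\left(\frac{y-1}{y+1}\right)^2\left(\frac k{k+w}\right)^2
\left(1+\frac{2\theta^2u}{r(1+w)}\right),
\end{equation}
where
\[
y=\sqrt{1+(k^2-1)u},\qquad w=\sqrt{1-\theta^2s}.
\]
Square roots have nonnegative real part. For a negative radicand either sign is
\emph{admissible}, and our inequalities hold for all admissible choices. The
first factor in~\eqref{EqPhi} suppresses small coordinates, the second
suppresses long vectors, and the third rewards positive $u$. Let $\mathbf e_a$
denote a coordinate unit vector.

\begin{lem}\label{LemFeat}
The functions $\varphi_b$ have the following properties.
\begin{itemize}
\item[\textup{(A)}] $|\varphi_b(\xi)|^r\leq2$, \
$|\varphi_b(\xi)|\leq B|\xi_b|^2$, \ and \ $\sum_b|\varphi_b(\xi)|\leq B$.
\item[\textup{(B)}] There are rationals $1\leq\Lambda\leq3\theta^{-2}$ and
$\frac12\leq c\leq6\theta^{-2}$, computable from $r$ in time $r^{O(1)}$, such
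that for every real $\xi$ and every coordinate $a$
\[
|\xi|^2+c-\Lambda|\varphi_a(\xi)|^r\geq\tfrac12|\xi-\mathbf e_a|^2 .
\]
Equality holds at $\xi=\mathbf e_a$, and $\varphi_a(\mathbf e_a)>0$.
\end{itemize}
\end{lem}
\begin{proof}
We have $|s|=|\xi|^2$ and $1+|w|^2\geq\theta^2|\xi|^2$. Since
$\re y,\re w\geq0$,
\[
\left|\frac{y-1}{y+1}\right|\leq\min\{1,k^2|u|\},\quad
\left|\frac k{k+w}\right|^2\leq\min\left\{1,\frac{k^2}{\theta^2|\xi|^2}\right\},
\quad\left|\frac u{1+w}\right|\leq\min\left\{|u|,\frac1\theta\right\}.
\]
These bounds give A. They also show that
$g:=(|\varphi_a(\xi)|^r-1)/\theta^2$ is at most $3|u|$, where now $u=\xi_a$.

The implied constants below are absolute. On the complex domain
$|u-1|\leq3/4$, $|s|\leq3$, the first two factors of~\eqref{EqPhi} are
$1+O(1/k)$, and so $\varphi_a^r=1+\theta^2u+O(\theta^3)$. By Cauchy's estimates,
for real $u\in[\frac12,\frac32]$ and $s\in[\frac14,\frac94]$ the function
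$g(u,s)-u$ and its derivatives of order at most two are $O(\theta)$. Put
\[
\lambda=\frac2{(g_u+2g_s)(1,1)}=2+O(\theta),\qquad G(\xi)=|\xi|^2-\lambda g .
\]
Then $\nabla G(\mathbf e_a)=0$ and $G(\mathbf e_a)=-1+O(\theta)$. We check that
$G(\xi)-G(\mathbf e_a)\geq\frac12|\xi-\mathbf e_a|^2$ in three ranges.
\begin{itemize}
\item For $|\xi-\mathbf e_a|\leq\frac12$, the Hessian of $G$ is within
$O(\theta)$ of twice the identity in operator norm.
\item For $|\xi-\mathbf e_a|\geq\frac12$ and $|\xi|\leq20$, we have
$|\varphi_a|^r\leq\exp(2\theta^2u/(1+w))$. So $g\leq u+O(\theta)$ and
$G(\xi)-G(\mathbf e_a)\geq|\xi-\mathbf e_a|^2-O(\theta)$.
\item For $|\xi|\geq20$, we have
$G(\xi)-G(\mathbf e_a)\geq|\xi|^2-7|\xi|\geq\frac12(|\xi|+1)^2$.
\end{itemize}
Take $\Lambda=\lambda/\theta^2$ and $c=\Lambda\varphi_a(\mathbf e_a)^r-1$. Both
are rational, because $y=k$ and $w=\sqrt{1-\theta^2}$ at $\mathbf e_a$. Setting
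$\xi=0$ gives $c\geq\frac12$.
\end{proof}

Let $V$ be a finite set of \emph{blocks}. Each $v\in V$ has a finite nonempty set
$\Sigma_v$ of \emph{labels} and a rational weight $\pi_v>0$, with
$\sum_v\pi_v=1$. We index the coordinates of $\R^n$, $n=\sum_v|\Sigma_v|$, by
pairs $(v,b)$ with $b\in\Sigma_v$, and write $x_v$ for the part of $x$ in block
$v$. A \emph{labeling} $a=(a_v)_{v\in V}$ has an indicator vector
$e^a\in\{0,1\}^n$. Put
\[
\|x\|^2=\sum_v\pi_v|x_v|^2,\qquad |\phi|_*=\max_v\sum_b|\phi_{v,b}|,
\qquad\pi_*=\min_v\pi_v,
\]
\[
\kappa=\frac1{4\Lambda B^r},\qquad\eta=\kappa\pi_*,\qquad
N=\max\{n,r,\lceil1/\pi_*\rceil\}.
\]
Note that $\|e^a\|=1$ and that $\kappa$ depends only on $r$.

\begin{defn}
A \emph{test} is a form $T$ of degree $r$ on $\R^n$ with square-free monomials.
It \emph{isolates} a labeling $a$ if $T(e^a)\geq1-\eta$ and
\begin{equation}\label{EqIso}
|T(\phi)|\leq\sum_v\pi_v\Big((1+\eta)|\phi_{v,a_v}|^r
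+\kappa\sum_{b\neq a_v}|\phi_{v,b}|\Big)
\end{equation}
for all $\phi\in\C^n$ with $|\phi|_*\leq1$. It is \emph{negligible} if
$|T(\phi)|\leq\kappa$ for all such $\phi$.
\end{defn}

\begin{thm}\label{ThmWrap}
Given $r$ and the blocks with their labels and weights, there are
$m=N^{O(1)}$ and an affine map $T\mapsto p_T$ from tests to forms of degree $m$
on $\R^{n+1}$ such that
\begin{itemize}
\item[\textup{(A)}] if $T$ isolates $a$, then $p_T$ wraps $e^a$ with radius
$N^{-O(1)}$;
\item[\textup{(B)}] if $T$ is negligible, then $\Hyp(p_T)=\emptyset$;
\item[\textup{(C)}] if $T$ is rational and is given by its monomials, then an
arithmetic formula for $p_T$ can be computed in time polynomial in $N$ and the
input length.
\end{itemize}
\end{thm}

The map does not depend on $a$. The rest of this section proves the theorem. In
all estimates, $T$ is assumed either to be negligible or to isolate $a$, and in
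the latter case we write $e=e^a$.

\subsection{An algebraic model}

Apply~\eqref{EqPhi} block by block to obtain a vector $\varphi(x)\in\C^n$. Put
\[
R=\frac{\sqrt{\pi_*}}{2k^2},\qquad\sigma=\frac{R^2}{16},\qquad
S=\frac{k^2}{\sqrt{\pi_*}},
\]
and for real $x$ and complex $t$ define
\[
\Phi(t,x)=\|x\|^2+(c-\sigma)t^2-\Lambda t^2\,T(\varphi(x/t)),\qquad
\Phi(0,x)=\|x\|^2 .
\]
Let $I(x)$ be the smallest interval containing all the numbers
$-(k^2-1)x_{v,b}$ and $\pm\theta|x_v|$. It contains $0$, and
$I(x)\subseteq[-S,S]$ if $\|x\|=1$. A number $t\neq0$ lies in $I(x)$ exactly when
some radicand in $\varphi(x/t)$ is real and nonpositive.

By Lemma~\ref{LemFeat}, $\varphi(x/t)$ lies in the convex set
\[
\mathcal P=\{\phi\in\C^n:\ |\phi|_*\leq B,\ |\phi_{v,b}|^r\leq2
\text{ for all }v,b\}.
\]
Applying the hypothesis on $T$ to $\phi/B$ shows that $|T|\leq3$ on
$\mathcal P$. Hence $|T|\leq9$ on $(1+1/r)\mathcal P$. As $\mathcal P$ contains
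the unit ball of $|\cdot|_*$, the Schwarz lemma on the complex line through
$\phi$ and $\phi'$ gives
\begin{equation}\label{EqLip}
|T(\phi')-T(\phi)|\leq12r|\phi'-\phi|_*\qquad
\text{for }\phi\in\mathcal P,\ |\phi'-\phi|_*\leq1/r .
\end{equation}

\begin{lem}\label{LemModel}
Let $\|x\|=1$ and $t\in\R$.
\begin{itemize}
\item[\textup{(A)}] If $T$ is negligible, then $\re\Phi(t,x)\geq1$.
\item[\textup{(B)}] If $T$ isolates $a$, then $\Phi(1,e)\leq-\sigma/2$, whereas
$\re\Phi(t,x)\geq\sigma/2$ if $t\in I(x)$ or $\|x/t-e\|\geq R$.
\end{itemize}
\end{lem}
\begin{proof}
In case A we have $\Lambda|T|\leq1/4$ on $\mathcal P$, and $c-\sigma>1/4$.

In case B, apply~\eqref{EqIso} to $\varphi(z)/B$ for real $z$. By
Lemma~\ref{LemFeat} part A,
\[
\Lambda|T(\varphi(z))|\leq\Lambda\sum_v\pi_v|\varphi_{v,a_v}(z)|^r
+2\Lambda\eta+\tfrac14\|z-e\|^2 .
\]
Here $2\Lambda\eta=\pi_*/(2B^r)\leq\sigma/2$. Part B of that lemma now gives
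$\Phi(1,e)\leq-\sigma+2\Lambda\eta\leq-\sigma/2$ and
\[
\re\Phi(t,x)\geq\tfrac14\|x-te\|^2-2\sigma t^2 .
\]
If $\|x/t-e\|\geq R$, the right-hand side is at least $\frac18\|x-te\|^2$. This is
at least $\sigma/2$, since $\|x-te\|\geq\max\{R|t|,1-|t|\}\geq R/2$. If
$0\neq t\in I(x)$, then $x/t$ has a coordinate below $-1/k^2$ or a block of
length at least $1/\theta$, so again $\|x/t-e\|\geq R$. The case $t=0$ is clear.
\end{proof}

\subsection{Choice of polynomial}

We replace the square roots by Pad\'e approximants. Given $\Delta>0$, let
$K=\lceil\Delta^{-3/2}\rceil$ and
\[
A_0(z)=\sum_{i=0}^K\binom{2K+1}{2i}(1+z)^i,\qquad
A_1(z)=\sum_{i=0}^K\binom{2K+1}{2i+1}(1+z)^i .
\]
For $z\notin(-\infty,-1]$, put $\omega=(\sqrt{1+z}-1)/(\sqrt{1+z}+1)$. Then
$|\omega|<1$, and the binomial theorem gives $A_1(z)\neq0$ and
\begin{equation}\label{EqPade}
\frac{A_0(z)}{A_1(z)}=\sqrt{1+z}\;\frac{1-\omega^{2K+1}}{1+\omega^{2K+1}} .
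\end{equation}
For a coordinate $j=(v,b)$, set $z_1=(k^2-1)x_j/t$ and
$z_2=-\theta^2|x_v|^2/t^2$. Let $\widetilde\varphi_j$ be $\varphi_j(x/t)$ with
$y$ and $w$ replaced by $(A_0/A_1)(z_1)$ and $(A_0/A_1)(z_2)$. Let
$\widetilde\Phi$ be $\Phi$ with $\varphi$ replaced by $\widetilde\varphi$. Put
\[
Q_j=t^{8K+1}\,(A_0+A_1)(z_1)^2\,(A_0+kA_1)(z_2)^2\,(A_0+A_1)(z_2).
\]
Both $Q_j$ and $Q_j\widetilde\varphi_j$ are forms of degree $8K+1$. Since $T$ has
square-free monomials,
\[
Q=\prod_jQ_j\qquad\text{and}\qquad E=Q\,\widetilde\Phi
\]
are forms of degrees $m-2$ and $m=n(8K+1)+2$. Their leading coefficients in $t$
are $Q(1,0)>0$ and $(c-\sigma)Q(1,0)>0$. We define
\begin{equation}\label{EqP}
p_T(t,x)=\sum_{i\geq0}\frac{(-2\Delta^2\|x\|^2)^i}{i!}\,
\partial_t^{2i}E(t,x).
\end{equation}
This is a form of degree $m$ that depends affinely on $T$. For $\|x\|=1$ it is
the polynomial $f_{2\Delta^2}$ of Lemma~\ref{LemHeat} with $f=E(\cdot,x)$.

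The next lemma chooses $\Delta$. It relies on the degree growing more slowly than
$\Delta^{-2}$, so that the displacement $\Delta\sqrt m$ of the roots tends to
zero with $\Delta$.

\begin{lem}\label{LemApprox}
There are rationals $\rho,\Delta=N^{-O(1)}$, independent of $T$, with
$40\Delta\sqrt m\leq\rho\leq\sigma/2$, such that the following hold whenever
$\|x\|=1$ and $\dist(t,I(x))\geq\Delta$.
\begin{itemize}
\item[\textup{(A)}] $Q(t,x)\neq0$ and
$|\widetilde\Phi(t,x)-\Phi(t,x)|\leq\rho|t|^2$.
\item[\textup{(B)}] If $t_0\in[-2S,2S]$ and $|t-t_0|\leq\rho$, then
$|\widetilde\Phi(t,x)-\Phi(t_0,x)|\leq\sigma/8$ for some admissible choice of
square roots at $t_0$.
\end{itemize}
\end{lem}
\begin{proof}
On the set $\re y,\re w\geq-1/2$, the partial derivatives of the
expression~\eqref{EqPhi} in $u,y,w$ are $O(1+|u|)$.

We first choose $\rho$. Let $t\notin I(x)$, $t_0\in[-2S,2S]$ and
$|t-t_0|\leq\rho\leq\sigma/2$. If $|t_0|\leq\sigma$, then
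\[
|\Phi(t,x)-\Phi(t_0,x)|\leq5(c+3\Lambda)\sigma^2\leq\sigma/16,
\]
since $\sigma\leq\theta^{12}$. If $|t_0|>\sigma$, then $x/t$ and all radicands
vary by at most $N^{O(1)}\rho$ along the segment from $t$ to $t_0$. Choose
admissible square roots continuously along this segment; they vary by at most
$N^{O(1)}\sqrt\rho$. By~\eqref{EqLip}, so does $\Phi$. Hence a sufficiently high
fixed power $\rho$ of $1/N$ gives $|\Phi(t,x)-\Phi(t_0,x)|\leq\sigma/16$ in both
cases, and also $9S^2\rho\leq\sigma/16$. With this choice, A implies B.

Now let $\dist(t,I(x))\geq\Delta$. Each nonzero argument of $A_0/A_1$ is either
$z=\alpha/t$ with $-\alpha\in I(x)$, or $z=-\alpha^2/t^2$ with
$\pm\alpha\in I(x)$. Since $z=4\omega/(1-\omega)^2$, we have respectively
\[
t=\frac\alpha4(\omega+\omega^{-1}-2),\qquad\text{or}\qquad
t=\frac\alpha2(\chi+\chi^{-1})\ \text{ with }\chi^2=-\omega .
\]
Projecting $\omega$ or $\chi$ radially onto the unit circle moves $t$ into
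$I(x)$. Therefore
\[
\Delta\leq\tfrac S2\left(|\omega|^{-1}-|\omega|\right)
\leq S\left(|\omega|^{-1}-1\right),
\]
and so $|\omega|^{2K+1}\leq\exp(-\Delta^{-1/2}/S)$. Moreover
$|u|,|y|,|w|\leq2S/\Delta$. Let $\Delta$ be a sufficiently high fixed power of
$1/N$. Then by~\eqref{EqPade} all square roots are approximated to within
$\Delta^3$. It follows that $Q(t,x)\neq0$ and
$|\widetilde\varphi-\varphi(x/t)|_*\leq\Delta$. Now~\eqref{EqLip} gives A,
provided $12r\Lambda\Delta\leq\rho$. Finally,
$\Delta\sqrt m=O(\sqrt n\,\Delta^{1/4})$, so we may also ensure
$40\Delta\sqrt m\leq\rho$.
\end{proof}

\subsection{Locating the roots}

\begin{proof}[Proof of Theorem~\ref{ThmWrap}]
Let $\|x\|=1$. By Lemmas~\ref{LemModel} and~\ref{LemApprox}, we have
$Q\neq0$ and $\re\widetilde\Phi>0$ on the band
$\Delta\leq\dist(t,I(x))\leq\rho$. All $m-2$ roots of $Q(\cdot,x)$ are enclosed
by this band. By the argument principle, $E(\cdot,x)$ has exactly $m-2$ roots
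within $\Delta$ of $I(x)$, and its other two roots are farther than $\rho$.

So Lemma~\ref{LemHeat} applies. The roots of $p_T(\cdot,x)$ within $\rho/2$ of
$I(x)$ are real and simple; call them $\mu_1(x)<\dots<\mu_{m-2}(x)$. They depend
continuously on $x$, because $I(x)$ does and no root lies at distance $\rho/2$
from it. Since $I(-x)=-I(x)$, we have $\mu_i(-x)=-\mu_{m-1-i}(x)$. Extend the
$\mu_i$ to $\R^n\setminus\{0\}$ by positive homogeneity.

\emph{Part A.} Let $\Ball=\{z:\|z-e\|\leq R\}$. For $z\in\Ball$, each block
satisfies $|z_v-e_v|\leq1/(2k^2)$, so $I(z)\subseteq(-\infty,\frac12]$. Put
$t_0=1/\|z\|\in[\frac12,2]$ and $x=t_0z$. Then $t_0$ lies at least $1/4$ to the
right of $I(x)$. Consequently $\mu_{m-2}(z)<1$, $Q(t_0,x)>0$, and $\Phi(t_0,x)$
is real.

Suppose $|\Phi(t_0,x)|\geq\sigma/4$. By Lemma~\ref{LemApprox}, $E(\cdot,x)$ has
no root within $\rho$ of $t_0$, and $E(t_0,x)$ has the sign of $\Phi(t_0,x)$. By
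Lemma~\ref{LemHeat} part A, no root reaches $t_0$ during the flow. So $p_T(1,z)$
has that sign as well. Lemma~\ref{LemModel} now gives $p_T(1,e)<0$ and
$p_T(1,\cdot)>0$ on $\partial\Ball$.

By Lemmas~\ref{LemCross} and~\ref{LemSheets}, $p_T$ is strictly hyperbolic with
respect to $(1,e)$, and $\Hyp(p_T)=\{(t,tz):t\neq0,\ z\in X\}$ for a convex set
$X\subseteq\Ball\subseteq e+(-\frac14,\frac14)^n$. On $\Ball$ all radicands are at
least $1/2$, so $\Phi(1,\cdot)$ is $N^{O(1)}$-Lipschitz there. Hence
$\Phi(t_0,x)=t_0^2\Phi(1,z)\leq-\sigma/4$ for all $z$ in a cube of radius
$N^{-O(1)}$ around $e$. On this cube $p_T(1,\cdot)<0$, so the cube lies in $X$.

\emph{Part B.} Let $\|x\|=1$. For $|t|\geq2S$ we have
$|\widetilde\Phi(t,x)|\geq(c-\sigma-\frac14-\rho)|t|^2-1>0$. Thus the two distant
roots of $E(\cdot,x)$ have modulus less than $2S$. By Lemma~\ref{LemApprox} with
$t_0=\re t$ and Lemma~\ref{LemModel}, they are farther than $\rho$ from the real
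axis. By Lemma~\ref{LemHeat}, the $\mu_i(x)$ are then the only real roots of
$p_T(\cdot,x)$. Lemma~\ref{LemSheets} with $d=(1,0)$ gives
$\Hyp(p_T)=\emptyset$.

\emph{Part C.} Each monomial of $T$ contributes to $E$ a product of $n$ explicit
factors $Q_j$ or $Q_j\widetilde\varphi_j$, times a multiple of $t^2$. So $E$ has
a formula of polynomial size, with rational constants of polynomial length. By
interpolation, each $\partial_t^{2i}E(t,x)$ is an explicit rational combination
of $E(t,x),\dots,E(t+m,x)$. Substitute these into~\eqref{EqP}.
\end{proof}

\section{On the complexity of finding a direction}\label{SecNP}

We now take $r=3$, so that $\kappa$ is an absolute constant. To
obtain~\eqref{EqIso} we need a probabilistically checkable proof with the
following property: the probability of accepting after reading a wrong label is
a small multiple of the fraction of wrong labels.

The tools are standard. We use low-degree encodings, curves and
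composition~\cite{ALMSS,AS}, degree reduction~\cite{Shen}, and inner verifiers
that decode~\cite{DH}. The property itself is a variant of the strong soundness
of Goldreich and Sudan~\cite{GS}. We give the construction in full, quoting only
the plane-versus-point test.

\begin{fct}[\cite{RS,MR}]\label{FactLDT}
There is an absolute constant $c_0$ with the following property. Let $M\geq3$,
$D\geq1$ and $0<\delta<1/2$, and let $\F$ be a prime field with
$|\F|\geq(MD/\delta)^{c_0}$. For every $f:\F^M\to\F$ there is a list of at most
$\delta^{-c_0}$ polynomials $Y_i$ of degree at most $MD$ such that, for every
assignment of polynomials $g_P$ of degree at most $D$ to the affine planes $P$,
\[
\Pr_{P,\ y\in P}\big[g_P(y)=f(y)\text{ and }f(y)\neq Y_i(y)\text{ for all }i\big]
\leq\delta .
\]
\end{fct}

\noindent In some formulations the list depends on the $g_P$. The form above
follows by listing all polynomials that agree with $f$ on a $\delta^{O(1)}$
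fraction of points and applying the Johnson bound.

\subsection{One level of encoding}

Fix $0<\epsilon<1/2$. Let $\psi$ be a 3-CNF formula in $\ell$ variables, padded
with variables forced to be $0$ so that $\ell$ exceeds a large constant. Put
$h=\lceil\log_2\ell\rceil$. We are also given a nonempty family of
\emph{requests}, each a tuple of at most $h$ variables. Let
\[
M_0=\lceil\log\ell/\log h\rceil,\qquad M=3M_0+3,\qquad D=3Mh .
\]
Let $\F$ be a prime field of size between $(h/\epsilon)^{c_1}$ and twice that,
where $c_1$ is a large absolute constant, and let $H=\{0,\dots,h-1\}\subset\F$.

Index the variables by $H^{M_0}$, adding clauses that force surplus variables to
be $0$. The point $z=(z^1,z^2,z^3,b_1,b_2,b_3)\in H^M$ encodes the clause
``$\alpha(z^i)=b_i$ for some $i$''. Include all clauses $(z^1,z^1,z^1,0,1,1)$,
which force an assignment $\alpha:H^{M_0}\to\F$ to be Boolean. Let $\chi$ be the
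polynomial, of degree less than $h$ in each variable, whose restriction to $H^M$
is the indicator of the clauses.

Let $\Pi_i$ denote reduction modulo $\prod_{b\in H}(z_i-b)$. By interpolation,
$(\Pi_iP)(z)$ is a combination of the $h$ values of $P$ obtained by substituting
elements of $H$ for $z_i$. For a polynomial $W(j,z)$ in $M+1$ variables write
$P_i=W(i,\cdot)$, and consider the identities
\begin{equation}\label{EqId}
\begin{gathered}
W(j,z)=\sum_{i=0}^{M+1}L_i(j)P_i(z),\\
P_{M+1}(z)=P_{M+1}(z^1,0),\qquad P_{M+1}=\Pi_iP_{M+1}\quad(1\leq i\leq M_0),\\
P_0(z)=\chi(z)\prod_{i=1}^3\big(P_{M+1}(z^i,0)-b_i\big),\\
P_i=\Pi_iP_{i-1}\quad(1\leq i\leq M),\qquad P_M=0,
\end{gathered}
\end{equation}
where the $L_i$ form the Lagrange basis for the nodes $0,\dots,M+1$. The second
line says that $P_{M+1}$ is the low-degree extension of an assignment $\alpha$.
This determines $W$, and $P_M=0$ says that $P_0$ vanishes on $H^M$. So the
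solutions of~\eqref{EqId} correspond one-to-one to satisfying assignments. We
denote them by $W_\alpha$; they have degree at most $D$.

A \emph{point} is an element of $\F^{M+1}$, and its labels are the elements of
$\F$. A \emph{view} consists of a request and four points $\zeta,y_0,y_1,y_2$.
Checking~\eqref{EqId} at $(j,z)=\zeta$ and reading the requested variables from
$P_{M+1}$ involves the values of $W$ at points $q_1,\dots,q_J$. We repeat points
if necessary so that $J=h^{O(1)}$ is the same for all views. Let $q(\cdot)$ be
the curve of degree less than $J$ with $q(i)=q_i$, and put
\[
\Gamma(\tau_0,\tau_1,\tau_2)=q(\tau_0)+y_0\prod_{i=1}^J(\tau_0-i)
+\tau_1y_1+\tau_2y_2,\qquad
\Omega=(\F\setminus\{1,\dots,J\})\times\F^2 .
\]
A label of the view is either a blank or a polynomial $g(\tau_0,\tau_1,\tau_2)$
such that
\begin{itemize}
\item $g$ has total degree at most $JD$, and degree at most $D$ in
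$(\tau_1,\tau_2)$;
\item the values $g(i,0,0)$, used in place of $W(q_i)$, satisfy~\eqref{EqId} at
$\zeta$.
\end{itemize}
These values also give the label's \emph{answer} to the request. The
\emph{honest} labels for a satisfying assignment $\alpha$ are $W_\alpha(y)$ for a
point $y$ and $W_\alpha\circ\Gamma$ for a view.

The \emph{verifier} picks a view and $\tau\in\Omega$ uniformly. It accepts if the
view's label $g$ is not blank and $g(\tau)$ equals the label of the point
$\Gamma(\tau)$. For fixed $\epsilon$ there are $\ell^{O(1)}$ points and
$\ell^{O(1)}$ views per request, and a label has $(\log\ell)^{O(1)}$ bits.

\begin{lem}\label{LemLevel}
There is $L=L(\epsilon)\geq1$ such that every labeling of the points and views
has the following properties.
\begin{itemize}
\item[\textup{(A)}] There is a list of at most $L$ satisfying assignments such
that, with probability at least $1-\epsilon^2$, the verifier rejects or the
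view's label is honest for a listed assignment.
\item[\textup{(B)}] Let $\alpha$ satisfy $\psi$, and let $\delta$ and $\delta'$
be the fractions of points and of views whose labels are not honest for
$\alpha$. There is a list of at most $L$ satisfying assignments other than
$\alpha$, empty if $\delta\leq\epsilon$, such that, with probability at least
$1-2\epsilon(\delta+\delta')$, the verifier rejects or the view's label is honest
for $\alpha$ or for a listed assignment.
\end{itemize}
\end{lem}
\begin{proof}
For a fixed request, $\zeta$ and $\tau_0$, the map
$(\tau_1,\tau_2)\mapsto\Gamma(\tau)$ is a uniformly random affine map. Its values
are uniform and pairwise independent, and it is injective except with
probability $2/|\F|$.

For A, apply Fact~\ref{FactLDT} to the point labels with error $\epsilon^2/2$,
obtaining $Y_1,\dots,Y_L$. List those $\alpha$ for which $W_\alpha$ is among the
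$Y_i$. Several views may induce polynomials on the same plane, but the fact
applies to the worst choice for each plane. So, except with probability
$\epsilon^2/2+2/|\F|$, acceptance implies $g(\tau)=Y_i(\Gamma(\tau))$ for some
$i$.

Fix $i$. By the Schwartz--Zippel lemma, this equality holds while
$g\neq Y_i\circ\Gamma$ with probability at most $h^{O(1)}/|\F|$. If
$g=Y_i\circ\Gamma$, then $Y_i$ satisfies~\eqref{EqId} at the random point
$\zeta$. Unless $Y_i$ is some $W_\alpha$, this too has probability at most
$h^{O(1)}/|\F|$. Summing over $i$ proves A when $c_1$ is large.

For B, if $\delta>\epsilon$, use A and $\epsilon^2\leq\epsilon\delta$. Let
$\delta\leq\epsilon$, and call a label wrong if it is not honest for $\alpha$. By
the Schwartz--Zippel lemma, the verifier accepts with a wrong view label and a
correct point label with probability at most $2JD\delta'/|\F|$. Next, for a
random view and $\tau_0$, consider the fraction of pairs $(\tau_1,\tau_2)$ that
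lead to a wrongly labeled point. It has mean $\delta$ and variance at most
$\delta/|\F|^2$. By the Cauchy--Schwarz inequality, both labels are wrong with
probability at most $\delta\delta'+\sqrt{\delta\delta'}/|\F|$. The two bounds
sum to at most $2\epsilon(\delta+\delta')$.
\end{proof}

\subsection{Composition}

A view has too many labels for us to give each its own coordinate. We therefore
encode the labels once more.

\begin{prop}\label{PropTest}
From a 3-CNF formula $\psi$ one can compute, in polynomial time, blocks, labels
and weights with $N$ polynomial in the length of $\psi$, and a rational cubic
test $T$, with the following properties. If $\psi$ is unsatisfiable, then $T$ is
negligible. If $\psi$ has exactly one satisfying assignment, then $T$ isolates a
labeling from which that assignment can be read off.
\end{prop}
\begin{proof}
Put $\epsilon_2=\kappa/12$, $L=L(\epsilon_2)$ and $\epsilon_1=\epsilon_2^2/L$.
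The \emph{outer} system is the one above for $\psi$ and $\epsilon_1$, with a
single empty request. Below, $\F$, $\Omega$ and $\Gamma$ refer to this system.

For each outer view $\gamma$, build a Boolean circuit of size
$(\log\ell)^{O(1)}$ that reads the coefficients of a polynomial $g$ in a
canonical binary encoding. The circuit checks that $g$ is a label of $\gamma$,
and computes $g(\tau)$ for all $\tau\in\Omega$. Introducing a variable for each
gate gives a 3-CNF formula $\psi_\gamma$ whose satisfying assignments correspond
one-to-one to the non-blank labels of $\gamma$. Pad these formulas to a common
number of variables, at least $|\F|$ and at most $(\log\ell)^{O(1)}$.

The \emph{inner} system of $\gamma$ is the one for $\psi_\gamma$ and
$\epsilon_2$. It has one request for each $\tau\in\Omega$, consisting of the
variables that spell $g(\tau)$. Inner labels have $(\log\log\ell)^{O(1)}$ bits,
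so they can be enumerated in polynomial time.

There are three classes of blocks: outer points, inner points of all $\gamma$,
and inner views of all $\gamma$. Each class has weight $1/3$, spread uniformly.
The composed verifier picks $\gamma$ uniformly and runs its inner verifier; let
$\tau$ index the request that is drawn. It accepts if the inner verifier accepts
and the answer spells the label of the outer point $\Gamma(\tau)$. It thus reads
three blocks $v_1,v_2,v_3$, each uniform in its class. Define
\[
T(\phi)=\mathbb E\sum_{(b_1,b_2,b_3)\text{ accepted}}
\phi_{v_1,b_1}\phi_{v_2,b_2}\phi_{v_3,b_3}.
\]

Suppose $\psi$ has exactly one satisfying assignment. It determines honest outer
labels, hence a satisfying assignment $\alpha_\gamma$ of each $\psi_\gamma$, and
hence a labeling $a$ of all blocks. We have $T(e^a)=1$, and the assignment
appears among the labels of the outer points.

Consider any labeling, and let $\delta_1,\delta_2,\delta_3$ be the fractions of
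the three classes on which it differs from $a$. Let $\mathcal E$ be the event
that the verifier accepts and some label that it reads differs from $a$. We claim
that
\begin{equation}\label{EqRigid}
\Pr[\mathcal E]\leq\kappa\,(\delta_1+\delta_2+\delta_3)/3 .
\end{equation}
Upon acceptance, the label of the inner view determines the other two labels. So
in $\mathcal E$ that label is not honest for $\alpha_\gamma$. Apply
Lemma~\ref{LemLevel} part B to each inner system. Except with total probability
$2\epsilon_2(\delta_2+\delta_3)$, the event $\mathcal E$ implies that this label
is honest for a member of the list of $\gamma$. By Markov's inequality, at most a
fraction $\delta_2/\epsilon_2$ of these lists are nonempty.

For $i\leq L$, label each outer view by the $i$th member of its list, or
honestly if there is no such member. Suppose the composed verifier accepts, and
the inner view's label is honest for the $i$th member. Then the outer verifier,
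run on $(\gamma,\tau)$ with this labeling, accepts a view label that is not
honest. In the outer system the list of Lemma~\ref{LemLevel} part B is empty,
because $\psi$ has no other satisfying assignment. So this event has probability
at most $2\epsilon_1(\delta_1+\delta_2/\epsilon_2)$. Altogether,
\[
\Pr[\mathcal E]\leq2\epsilon_2(\delta_2+\delta_3)
+2L\epsilon_1(\delta_1+\delta_2/\epsilon_2)
\leq4\epsilon_2(\delta_1+\delta_2+\delta_3),
\]
which is~\eqref{EqRigid}.

Now let $|\phi|_*\leq1$. By the arithmetic-geometric mean inequality, the terms
of $T$ in which all three labels agree with $a$ contribute at most
$\sum_v\pi_v|\phi_{v,a_v}|^3$ in absolute value. To bound the other terms, label
the blocks independently at random. Block $v$ receives $b\neq a_v$ with
probability $|\phi_{v,b}|$, and receives $a_v$ with the remaining probability,
which is at least $|\phi_{v,a_v}|$. The other terms contribute at most the
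expectation of $\Pr[\mathcal E]$. By~\eqref{EqRigid}, this is at most
$\kappa\sum_v\pi_v\sum_{b\neq a_v}|\phi_{v,b}|$. Thus $T$ isolates $a$.

If $\psi$ is unsatisfiable, argue in the same way with Lemma~\ref{LemLevel}
part A at both levels, using blanks for missing list members. Every labeling is
accepted with probability at most $\epsilon_2^2+L\epsilon_1^2\leq\kappa$. Choosing
labels independently with probabilities at least $|\phi_{v,b}|$ gives
$|T(\phi)|\leq\kappa$.
\end{proof}

\subsection{Hardness}

Proposition~\ref{PropTest} and Theorem~\ref{ThmWrap} together give our
\textbf{main result}.

\begin{thm}\label{ThmMain}
There is a deterministic polynomial time algorithm that maps a 3-CNF formula
$\psi$ to an arithmetic formula over $\mathbb Q$ for a form $p_\psi$, of
polynomial degree, such that
\begin{itemize}
\item[\textup{(A)}] if $\psi$ has exactly one satisfying assignment, then
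$p_\psi$ wraps a $0/1$ vector with inverse-polynomial radius, and the assignment
can be read off from this vector in polynomial time;
\item[\textup{(B)}] if $\psi$ is unsatisfiable, then $p_\psi$ has no
hyperbolicity direction.
\end{itemize}
\end{thm}

\begin{cor}\label{CorNP}
Consider forms given by arithmetic formulas over $\mathbb Q$.
\begin{itemize}
\item[\textup{(A)}] Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial
time algorithm finds, with probability at least $2/3$, a hyperbolicity direction
of every strictly hyperbolic form. This remains true for forms that wrap a $0/1$
vector with inverse-polynomial radius, even if we ask only for a point within
$\ell_\infty$-distance $1/4$ of the slice $t=1$ of the cone.
\item[\textup{(B)}] If the property $\Hyp(p)=\emptyset$ is in $\mathrm{NP}$, then
the polynomial hierarchy collapses.
\end{itemize}
\end{cor}
\begin{proof}
Valiant and Vazirani~\cite{VV} give a randomized polynomial time map that sends
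unsatisfiable formulas to unsatisfiable ones, and sends satisfiable formulas to
uniquely satisfiable ones with inverse-polynomial probability. Its output can be
put in 3-CNF without changing the number of solutions. Repeat the map
polynomially many times, and apply Theorem~\ref{ThmMain} to each output.

For A, run the algorithm on each form, with its time bound enforced. Round its
output $x/t$ to a $0/1$ vector, and check the assignment that this vector
encodes. This is an RP algorithm for satisfiability.

For B, a verifier sends the forms to a prover and asks for certificates that none
of them has a hyperbolicity direction. This places unsatisfiability in
$\mathrm{AM}$, which collapses the hierarchy~\cite{BHZ}.
\end{proof}

\section{Formulas vs.\ oracles}\label{SecOracle}

Many methods for HP use $p$ only through its values and derivatives. In that
setting no complexity assumption is needed. A \emph{query} asks for the exact
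value of an arbitrary real linear functional of the coefficients of $p$. This
covers values and derivatives of every order at real points, and at complex
points at the cost of two queries. Queries may be adaptive, and computation is
free.

\begin{thm}\label{ThmOracle}
For every sufficiently large $r$ there are $n,m\leq r^{O(1)}$ and
$\beta\geq r^{-O(1)}$ with the following property. Suppose a randomized algorithm
finds a hyperbolicity direction, with probability at least $2/3$, for every form
of degree $m$ on $\R^{n+1}$ that wraps a $0/1$ vector with radius $\beta$. Then
it makes more than $2^r$ queries in the worst case.
\end{thm}
\begin{proof}
Take $r$ blocks of weight $1/r$, each with $q=\lceil B^3\rceil$ labels. Then
$n=rq=r^{O(1)}$ and $\eta=\kappa/r$, and there are $Z=q^r$ labelings. Choose a
labeling $a$ uniformly, and put
\[
T(\phi)=\sum_bT_b\prod_{v=1}^r\phi_{v,b_v},\qquad
T_b=\mathbf 1[b=a]+\varsigma g_b,\qquad\varsigma=\frac\eta{4\sqrt{\ln Z}},
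\]
where $b$ ranges over labelings and the $g_b$ are independent standard
Gaussians. With probability at least $1-2Z^{-7}$, all $|\varsigma g_b|$ are at
most $\eta$. In that case $T(e^a)\geq1-\eta$, and for $|\phi|_*\leq1$
\[
|T(\phi)|\leq(1+\eta)\prod_v|\phi_{v,a_v}|
+\eta\sum_v\sum_{j\neq a_v}|\phi_{v,j}| .
\]
So $T$ isolates $a$. By Theorem~\ref{ThmWrap}, $p_T$ wraps $e^a$, and each of its
hyperbolicity directions determines $a$.

It remains to show that $\nu\leq2^r$ queries do not reveal $a$. We use the
relative entropy argument familiar from adaptive sensing~\cite{ACD}. Fix the
random bits of the algorithm. Since $p_T$ is affine in $T$, each query amounts
to a linear measurement of $(T_b)\in\R^Z$. We may assume that the adaptively
chosen measurement vectors $u^1,\dots,u^\nu$ are orthonormal.

Let $P_a$ be the law of the answers given $a$, and let $P_0$ be their law when
$T_b=\varsigma g_b$ for all $b$. Given the earlier answers, the $i$th answer is
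Gaussian with variance $\varsigma^2$. Its mean is $u^i_a$ under $P_a$ and $0$
under $P_0$. By the chain rule,
\[
\frac1Z\sum_a\mathrm{KL}(P_0\,\|\,P_a)
=\frac1Z\,\mathbb E_0\sum_{i=1}^\nu\sum_a\frac{(u^i_a)^2}{2\varsigma^2}
=\frac\nu{2\varsigma^2Z}.
\]
By the inequalities of Pinsker and Jensen, the algorithm identifies $a$ with
probability at most $1/Z+\sqrt{\nu/(4\varsigma^2Z)}$. Since
$\varsigma^2Z\geq B^r/r^{O(1)}$ and $B\geq4$, this tends to $0$ as $r\to\infty$.
An algorithm as in the statement would succeed with probability $2/3-o(1)$.
\end{proof}

\section{Conclusion}

A strictly hyperbolic polynomial determines its cone up to sign and supplies a
self-concordant barrier for it. We have shown that finding a point of that cone
can nevertheless be intractable: conditionally on $\mathrm{NP}\neq\mathrm{RP}$
for polynomials given by formulas, and unconditionally in the oracle model. The
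hyperbolicity direction is therefore an essential part of the input of a general
hyperbolic program. In these two models, and under the same conditions, no
characterization of the kind asked for in~\cite{Zin} can lead to an efficient
general method of finding directions.

Our construction uses degrees that are large, although polynomial. It leaves open
the complexity of finding a direction when the degree is fixed, or when the
polynomial is given by its full list of coefficients.

\end{document}
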